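# Structured Pruning Beyond the Greedy Bound via Ridge Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a trained network can be pruned by keeping $k$ neurons or channels and refitting the next layer by least squares. El Halabi, Srinivas and Lacoste-Julien showed that greedy selection achieves a $(1-e^{-\gamma})$-approximation for this problem, with $\gamma$ bounded below in terms of sparse eigenvalues. We improve this spectral guarantee without keeping more units. Let $\lambda$ be the smallest $2k$-sparse eigenvalue of the normalized activation Gram matrix. We show that local search on a ridge-regularized objective achieves, up to a factor $1-\epsilon$, the ratio
$$R(\lambda)=1-\frac{2(1-\lambda)}{1+\sqrt{1-\lambda^2}}\ \ge\ \frac{25}{27}\lambda .$$
For every $\lambda\in(0,1)$, this exceeds both the greedy bound $1-e^{-\lambda}$ and the known local search bound $\lambda^2$. Beating $\lambda$ is NP-hard, and $R(\lambda)$ is exactly optimal under a sparse PCA assumption. If $\lambda$ is instead the smallest eigenvalue of the whole matrix, the optimal ratio is exactly $\lambda$, assuming only $\mathrm P\ne\mathrm{NP}$.

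## 1 Introduction

Structured pruning shrinks a neural network by deleting whole neurons or channels. When there is too little data to fine-tune, the result depends heavily on which units are kept. El Halabi et al. (2022) choose the units from which the input of the next layer is best reconstructed by least squares. They prove that this objective is weakly submodular, so the greedy algorithm attains a fraction $1-e^{-\gamma}$ of the optimum, where $\gamma$ is the submodularity ratio. They then bound $\gamma$ by sparse eigenvalues of the activations.

For general weakly submodular functions, polynomially many value queries cannot improve on $1-e^{-\gamma}$ (Harshaw et al., 2019). The pruning objective, however, comes from an explicit quadratic. We ask what the best ratio is under the same spectral condition.

**Our contributions.** Let $\lambda_s$ be the smallest eigenvalue of the normalized Gram matrix of any $s$ of the $p$ units in a layer.

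- We give a deterministic polynomial-time algorithm with ratio $(1-\epsilon)R(\lambda_{2k})$, for neurons and for channels (Theorem 3.1). It does not need to know $\lambda_{2k}$, and it never does worse than greedy selection.
- We obtain the ratio $(1-\epsilon)\lambda_p$ by convex programming (Theorem 5.1), and prove that a better function of $\lambda_p$ is NP-hard to achieve (Theorem 6.1). Hence $R$ is within a factor $27/25$ of optimal unless $\mathrm P=\mathrm{NP}$.
- We show that $R$ is exactly optimal if detecting a negative sparse spike is hard (Theorem 6.2).

We also record the exact worst-case layerwise error in terms of $p$, $k$ and $\lambda_p$ (Proposition 7.1).

| $\lambda=\lambda_{2k}$ | 0.3 | 0.6 | 0.8 | 0.96 |
|---|---|---|---|---|
| Greedy, $1-e^{-\lambda}$ | 0.259 | 0.451 | 0.551 | 0.617 |
| Earlier local search, at most $\lambda^2$ | 0.090 | 0.360 | 0.640 | 0.922 |
| **This paper, $R(\lambda)$** | **0.283** | **0.556** | **0.750** | **0.938** |

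**Related work.** With one output neuron, the problem is subset selection for linear regression. The greedy bound $1-e^{-\lambda_{2k}}$ is due to Das and Kempe (2011). Elenberg et al. (2018) extended it to other losses, and El Halabi et al. (2022) to multiple outputs and channels. Fujii (2020) analyzed swap local search and obtained a squared inverse restricted condition number, which is at most $\lambda_{2k}^2$. To our knowledge, these were the best guarantees in terms of $\lambda_{2k}$. Ranking units individually gives a bound that also depends on the largest sparse eigenvalue (Das and Kempe, 2011). Thiery and Ward (2022) and Fu et al. (2026) treat weakly submodular objectives under matroid constraints.

Another line of work keeps more than $k$ units in order to nearly match the best $k$ (Altschuler et al., 2016; Axiotis and Sviridenko, 2020, 2022). Lin et al. (2026) show, under a small-set expansion hypothesis, that this increase must be essentially linear in the restricted condition number. Here the budget stays fixed.

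We borrow several ideas. Guiding local search by an auxiliary objective is known as non-oblivious local search (see Filmus and Ward, 2014), and Axiotis and Sviridenko (2020) use $\ell_2$ regularization to improve a swap method for sparse optimization. Our convex program is a modified $k$-support relaxation (Argyriou et al., 2012). Yi and Li (2026) round that relaxation to get rank-dependent bounds on the ridge residual. Çivril (2011) used Label Cover to prove hardness of sparse approximation, and Buhai et al. (2024) and Kelner et al. (2024) connected sparse regression to negative spikes.

## 2 Preliminaries

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|X\|_M^2=\langle X,MX\rangle$. The units of the layer form the set $V=\{1,\dots,p\}$. Each unit owns a block of columns of the activation matrix $A$; a neuron owns one column. For a weight matrix $X$, we obtain $X_S$ by zeroing the rows of all units outside $S$. We write $X_i=X_{\{i\}}$, and say that $X$ is *supported on* $S$ if $X=X_S$.

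**The selection problem.** Let $W$ be the weights of the next layer and $Y=AW$ its input. Put $C=A^\top A$ and $B=A^\top Y$. The objective of El Halabi et al. (2022) is
$$F(S)=\max_{X=X_S}q(X),\qquad q(X)=\|Y\|^2-\|Y-AX\|^2=2\langle B,X\rangle-\|X\|_C^2 .$$
It is non-decreasing. For $1\le k\le p$, let $\mathrm{OPT}=\max_{|S|\le k}F(S)$.

The value $F(S)$ depends only on the span of the kept columns. We therefore discard zero blocks and replace each remaining block by an orthonormal basis of its span, transforming $W$ accordingly. *The diagonal blocks of $C$ are then identity matrices.*

**Definition 2.1.** After this normalization, $\lambda_s=\min_{1\le|T|\le s}\lambda_{\min}(C_{TT})\in[0,1]$, where $T\subseteq V$.

The bound of El Halabi et al. (2022, Propositions 3.1 and 4.1) is $\gamma\ge\mu/\nu$. Here $\mu$ and $\nu$ are smallest and largest sparse eigenvalues of the Gram matrix of the raw activations $A^{\rm raw}$, at sparsities corresponding to $2k$ and $k+1$ units. For $z$ supported on $2k$ units,
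$$\|A^{\rm raw}z\|^2\ge\mu\|z\|^2\ge\frac\mu\nu\sum_i\|A^{\rm raw}z_i\|^2 .$$
Thus $\lambda_{2k}\ge\mu/\nu$, and our guarantee holds with their parameter as well.

## 3 Ridge local search pruning

### 3.1 Swap selection

For $\rho>0$, define the ridge objective
$$F_\rho(S)=\max_{X=X_S}\big(q(X)-\rho\|X\|^2\big).$$
A *neighbor* of $S$ is a set $S-i+j$ with $i\in S$ and $j\notin S$. We use $F_\rho$ only to guide the search. The final weights are the ordinary least-squares weights.

> **Algorithm 1 (RidgeSwap).** Input: $A$, $Y$, $k$, and $\epsilon\in(0,1)$.
> 1. Set $N=\lceil2/\epsilon\rceil$ and $\eta=1/(2kN)$. Let $S_0$ be the greedy solution of size $k$ for $F$.
> 2. For each $\rho\in\{1/N,2/N,\dots,1\}$, start from $S=S_0$. While a neighbor $S'$ satisfies $F_\rho(S')>(1+\eta)F_\rho(S)$, replace $S$ by $S'$. Record the final set and all its neighbors.
> 3. Return the set $\hat S$ with the largest value of $F$ among $S_0$ and the recorded sets.

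**Theorem 3.1.** *Algorithm 1 returns a set of $k$ units with*
$$F(\hat S)\ge(1-\epsilon)\,R(\lambda_{2k})\,\mathrm{OPT}\qquad\text{and}\qquad F(\hat S)\ge F(S_0).$$

The second inequality retains the guarantee $1-e^{-\gamma}$ on instances where $\gamma$ exceeds its spectral bound. To compare the spectral bounds, put $\tau=\lambda/(1+\sqrt{1-\lambda^2})$. Then
$$\lambda=\frac{2\tau}{1+\tau^2}=1-\frac{(1-\tau)^2}{1+\tau^2},\qquad R(\lambda)=\tau(2-\tau)=\lambda\Big(1-\frac{\tau(1-\tau)^2}{2}\Big).\tag{1}$$
For $\lambda\in(0,1)$, this gives three comparisons:

- $R(\lambda)>1-e^{-\lambda}$, because $(1-\tau)^2<e^{-2\tau}\le e^{-\lambda}$.
- $R(\lambda)>\lambda^2$, because $\tau/2<1/(1+\tau^2)$.
- $R(\lambda)\ge\frac{25}{27}\lambda$, because $\tau(1-\tau)^2\le4/27$.

The theorem follows from a bound on approximate local optima.

**Proposition 3.2.** *Let $0<\lambda\le\lambda_{2k}$, $0<\rho\le\sqrt{1-\lambda^2}$ and $\eta\geq 0$. Suppose that $|S|=k$ and that $F_\rho(S')\le(1+\eta)F_\rho(S)$ for every neighbor $S'$ of $S$. Then every set $O$ with $|O|=k$ and $|O\setminus S|\ge2$ satisfies*
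$$t(2-t)F(O)\le(1+2k\eta)F(S),\qquad t=\frac{2\rho\lambda}{(1+\rho)^2-\lambda^2}.$$

*Proof sketch.* We test local optimality against a random swap, which inserts a shrunken optimal weight and also moves the weights on $S\cap O$. Averaging over all pairs absorbs the correlation between the removed and inserted units, so no upper eigenvalue bound is needed. This bounds $F(O)$ by a quadratic form in the ridge weights of $S$. We compare that form with $F(S)$ one eigenvalue at a time. The choice $\rho=\sqrt{1-\lambda^2}$ gives $t=\tau$. Full proofs are in Appendices A.1 and A.2.

### 3.2 Cost

**Proposition 3.3.** *Algorithm 1 makes $O(k^2p\,\epsilon^{-2}\log(2k/\epsilon))$ evaluations of $F$ or $F_\rho$.*

Each evaluation is a least-squares problem on $k$ units. The bound does not depend on the conditioning of $A$. Throughout, running times of our algorithms count arithmetic operations.

## 4 Pruning channels and multiple layers

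For a convolution with filters of size $r_h\times r_w$, a channel owns $r_hr_w$ columns of the patch matrix. The proofs of Theorems 3.1 and 5.1 are written for blocks, so they cover channels with no loss in the ratio. Correlations within a channel are removed by the normalization.

Those proofs also hold for an arbitrary target $Y$. When layers are pruned in sequence, $A$ can therefore be the activations of the partly pruned network, and $Y$ can be either the updated or the original input of the next layer. This covers each layer's selection problem in all three variants of El Halabi et al. (2022).

## 5 Pruning layers with full-rank activations

If $C\succeq\lambda I$ with $\lambda>0$, then $M=C-\lambda I$ is positive semidefinite, and we can maximize the concave function
$$h(x,X)=2\langle B,X\rangle-\|X\|_M^2-\sum_i\frac{\|X_i\|^2}{x_i},\qquad x\in[0,1]^p,\quad\sum_ix_i=k.\tag{2}$$
When $x_i=0$, we require $X_i=0$ and omit that term.

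**Theorem 5.1.** *A set of $k$ units with $F(\hat S)\ge(1-\epsilon)\lambda_p\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

The proof, in Appendix A.3, shows that the maximum of (2) is at least $\lambda\,\mathrm{OPT}$ and that every feasible point can be rounded without loss.

## 6 Hardness of approximation

Both lower bounds hold for neuron pruning with a single output. They are proved in Appendix B.

**Theorem 6.1.** *Fix a rational $\lambda\in(0,1)$ and $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves ratio $\lambda+\epsilon$ on all instances with $\lambda_p\ge\lambda$.*

This matches Theorem 5.1. Since $\lambda_{2k}\ge\lambda_p$, it also shows that Theorem 3.1 is tight up to a factor $27/25$. We close this remaining gap under an average-case assumption.

**Assumption NS.** Fix any $\theta\in(0,1)$, and let $p=k^3$ and $n=\lceil k^{3/2}\rceil$. Let $O\subseteq V$ be a uniformly random set of size $k$. No randomized polynomial-time test distinguishes $n$ samples of $\mathcal N(0,I_p)$ from $n$ samples of $\mathcal N(0,I_p-\frac\theta k\mathbf 1_O\mathbf 1_O^\top)$ with error probability tending to $0$ as $k\to\infty$.

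This is a variant of the assumption of Buhai et al. (2024), whose spike has random signs. We know no reduction between the two. Appendix B.3 verifies the corresponding low-degree lower bound for our variant.

**Theorem 6.2.** *Fix $\lambda\in(0,1)$ and $\epsilon>0$. Under Assumption NS, no randomized polynomial-time algorithm achieves ratio $R(\lambda)+\epsilon$ with probability at least $2/3$ on all instances with $\lambda_{2k}\ge\lambda$.*

## 7 Layerwise error rate

El Halabi et al. (2022, Proposition 6.1) also bound the error $\|Y\|^2-F(\hat S)$ by $e^{-\gamma k/p}\|Y\|^2$, where their spectral estimate of $\gamma$ is now at most $\lambda_p$. Maurey's classical sampling argument (Pisier, 1981), applied without replacement, gives the sharp form. For $Y\ne0$, let
$$\omega=\frac{\|Y\|^2}{\sum_i\|AW_i\|^2}\ \ge\ \lambda_p .$$

**Proposition 7.1.** *For $Y=AW\neq0$ and $p\ge2$, one can find in polynomial time a set of $k$ units with*
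$$\|Y\|^2-F(\hat S)\le\Big(1-\frac kp\cdot\frac{(p-1)\omega}{p-k+(k-1)\omega}\Big)\|Y\|^2 .$$
*For all $p$, $k$ and $\lambda\in(0,1]$, there is an instance with $\omega=\lambda_p=\lambda$ on which every set of $k$ units attains equality.*

The proof is in Appendix A.4. The factor is non-increasing in $\omega$, is at most $1-\lambda_pk/p$, and vanishes at $k=p$. If the rest of the network is $L$-Lipschitz, multiplying the bound by $L^2$ bounds the squared output error.

## 8 Conclusion

Ridge local search improves the greedy and local search guarantees for every $\lambda_{2k}\in(0,1)$, with the same budget and data. The optimal ratio is $\lambda_p$ in terms of the full spectrum if $\mathrm P\ne\mathrm{NP}$, and $R(\lambda_{2k})$ in terms of the sparse spectrum under Assumption NS. We leave open whether the second threshold follows from a worst-case assumption. Our hard instances use signed activations, and we have not evaluated the algorithms on trained networks.

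## A Deferred proofs

### A.1 Local optima: proof of Proposition 3.2

Let $X$ attain $F_\rho(S)$ and let $Z$ attain $F(O)$. Put
$$d=1+\rho,\quad a=\lambda/d\in(0,1),\quad H=C+\rho I,\quad M=C-\lambda I,\quad G=B-HX,\quad\Delta=Z-X .$$
Optimality of $X$ gives $G_S=0$. Since $|S\cup O|\le2k$, the form $\|\cdot\|_M^2$ is positive semidefinite on matrices supported on $S\cup O$, and we apply it only to such matrices. On a single unit, $\|U_i\|_M^2=(1-\lambda)\|U_i\|^2$.

Let $P=S\setminus O$, $Q=O\setminus S$, $K=S\cap O$, and $m=|P|=|Q|$. Then $2\le m\le k$ and $\Delta=-X_P+Z_Q+\Delta_K$.

*Step 1: a random swap.* Draw $i\in P$ and $j\in Q$ independently and uniformly, and set
$$D=-X_i+aZ_j+\tfrac am\Delta_K .$$
The matrix $X+D$ is supported on $S-i+j$, and its ridge objective is $F_\rho(S)+2\langle G,D\rangle-\|D\|_H^2$. Local optimality and $F_\rho\le F$ give $2\langle G,D\rangle\le\|D\|_H^2+\eta F(S)$. We take expectations, multiply by $m$, and use $G_S=0$:
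$$2a\langle G,\Delta\rangle\le m\,\mathbb E\|D\|_H^2+k\eta F(S).\tag{3}$$

Split $H=(\lambda+\rho)I+M$. The three terms of $D$ have disjoint supports, so
$$m\,\mathbb E\|D\|^2=\|X_P\|^2+a^2\|Z_Q\|^2+\tfrac{a^2}m\|\Delta_K\|^2 .$$
Next, $m\,\mathbb ED=a\Delta-(1-a)X_P$. Adding the variances of the two independent terms to the squared mean gives
$$
\begin{aligned}
m\,\mathbb E\|D\|_M^2={}&(1-\lambda)\big(\|X_P\|^2+a^2\|Z_Q\|^2\big)\\
&+\tfrac1m\Big(\|a\Delta-(1-a)X_P\|_M^2-\|X_P\|_M^2-a^2\|Z_Q\|_M^2\Big).
\end{aligned}
$$
By convexity, $\|a\Delta-(1-a)X_P\|_M^2\le a\|\Delta\|_M^2+(1-a)\|X_P\|_M^2$. The second line is therefore at most $a\|\Delta\|_M^2$.

Substitute these bounds in (3) and divide by $a$. Since $da=\lambda$ and $(\lambda+\rho)a/m\le\lambda/2$, we obtain
$$2\langle G,\Delta\rangle\le\frac{d^2}\lambda\|X_P\|^2+\lambda\|Z_Q\|^2+\frac\lambda2\|\Delta_K\|^2+\|\Delta\|_M^2+\frac{k\eta}aF(S).\tag{4}$$

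*Step 2: an upper bound on $F(O)$.* Since $B-CX=G+\rho X$,
$$F(O)=q(X+\Delta)=q(X)+2\langle G,\Delta\rangle+2\rho\langle X,\Delta\rangle-\|\Delta\|_C^2 .$$
The terms not covered by (4) are
$$
\begin{aligned}
q(X)&=\|X\|_C^2+2\rho\big(\|X_P\|^2+\|X_K\|^2\big),\\
\langle X,\Delta\rangle&=-\|X_P\|^2+\langle X_K,\Delta_K\rangle,\\
\|\Delta\|_C^2&=\|\Delta\|_M^2+\lambda\big(\|X_P\|^2+\|Z_Q\|^2+\|\Delta_K\|^2\big).
\end{aligned}
$$
We combine these with (4) and with $2\rho\langle X_K,\Delta_K\rangle-\frac\lambda2\|\Delta_K\|^2\le\frac{2\rho^2}\lambda\|X_K\|^2$. This yields
$$F(O)\le\|X\|_C^2+\frac{d^2-\lambda^2}\lambda\|X_P\|^2+\Big(2\rho+\frac{2\rho^2}\lambda\Big)\|X_K\|^2+\frac{k\eta}aF(S).$$
The coefficient of $\|X_P\|^2$ equals $2\rho/t$. The condition $\rho^2\le1-\lambda^2$ gives $d^2-\lambda^2\ge2\rho d$, that is, $t\le a$. So the coefficient of $\|X_K\|^2$ is at most $2\rho d/\lambda=2\rho/a\le2\rho/t$. Hence
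$$F(O)\le\|X\|_C^2+\frac{2\rho}t\|X\|^2+\frac{k\eta}tF(S).\tag{5}$$

*Step 3: removing the ridge.* Restrict all matrices to the rows of $S$. Then $C_{SS}\succ0$ and $B=(C_{SS}+\rho I)X$, so
$$F(S)=\langle B,C_{SS}^{-1}B\rangle=\big\langle X,(C_{SS}+\rho I)^2C_{SS}^{-1}X\big\rangle .$$
Every eigenvalue $g$ of $C_{SS}$ satisfies
$$\frac{(g+\rho)^2}g-t(2-t)\Big(g+\frac{2\rho}t\Big)=\frac{\big((1-t)g-\rho\big)^2}g\ge0 .$$
Thus $t(2-t)\big(\|X\|_C^2+\frac{2\rho}t\|X\|^2\big)\le F(S)$. Multiplying (5) by $t(2-t)$ proves the proposition. ∎

### A.2 Guarantee and cost: proof of Theorem 3.1 and Proposition 3.3

The inequality $F(\hat S)\ge F(S_0)$ holds by construction. For the ratio, assume $\lambda_{2k}>0$, since $R(0)=0$. Put $\sigma=\sqrt{1-\lambda_{2k}^2}$ and $\tau=\lambda_{2k}/(1+\sigma)$. We choose $\lambda$ and a grid value $\rho$ for which Proposition 3.2 applies with $(1-1/N)\tau\le t\le1$.

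If $\sigma\ge1/N$, take $\lambda=\lambda_{2k}$ and the largest grid value $\rho\le\sigma$. Then
$$t=\frac\lambda{1+\sigma+(\sigma-\rho)^2/(2\rho)}\ge\frac\tau{1+1/(2N)} .$$
If $\sigma<1/N$, take $\rho=1/N$ and $\lambda=\sqrt{1-\rho^2}\le\lambda_{2k}$. Then $t=\sqrt{(1-\rho)/(1+\rho)}\ge1-1/N$.

Let $S$ be the final set for this $\rho$, and let $O$ be an optimal set of size $k$. If $|O\setminus S|\le1$, then $O$ is recorded and $F(\hat S)=\mathrm{OPT}$. Otherwise we apply Proposition 3.2. The function $t(2-t)$ is increasing and concave on $[0,1]$ and vanishes at $0$, so
$$F(\hat S)\ge F(S)\ge\frac{1-1/N}{1+1/N}\,\tau(2-\tau)\,\mathrm{OPT}\ge(1-\epsilon)R(\lambda_{2k})\,\mathrm{OPT}.$$

For the cost, let $b=\max_i\|B_i\|^2=\max_iF(\{i\})$. If $b=0$, no swap occurs. Otherwise, $S_0$ contains a unit attaining $b$, so $F_\rho(S_0)\ge b/(1+\rho)\ge b/2$. Every set of size $k$ has $F_\rho(S)\le\|B_S\|^2/\rho\le kNb$. Each of the $N$ searches thus makes at most $\log(2kN)/\log(1+\eta)=O(kN\log(2kN))$ swaps. Scanning the neighbors of a set takes at most $kp$ evaluations. ∎

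### A.3 Relaxation and rounding: proof of Theorem 5.1

The next lemma derandomizes the draw-by-draw sampling scheme of Brewer (1975).

**Lemma A.1.** *Let $x\in[0,1]^p$ with $\sum_ix_i=k$, let $c_i\in\mathbb R$, and let $z_i$ be Euclidean vectors. One can find in polynomial time a set $S$ of size $k$ with*
$$\sum_{i\in S}c_i+\Big\|\sum_{i\in S}z_i\Big\|^2\le\sum_ix_ic_i+\Big\|\sum_ix_iz_i\Big\|^2+\sum_ix_i\|z_i\|^2 .$$

*Proof.* Let $T(x)=\{i:0<x_i<1\}$ and
$$\Phi(x)=\sum_ix_ic_i+\Big\|\sum_ix_iz_i\Big\|^2+\min_y\sum_{i\in T(x)}x_i\|z_i-y\|^2 .$$
Initially $\Phi$ is at most the right-hand side of the lemma, and $\Phi(\mathbf 1_S)$ is the left-hand side. It suffices to shrink $T(x)$ without increasing $\Phi$.

Suppose $T=T(x)\ne\emptyset$. Then $s=\sum_{i\in T}x_i$ is a positive integer, and the minimum in $\Phi$ is attained at $\bar z=\frac1s\sum_{i\in T}x_iz_i$. For $i\in T$, put
$$\theta_i=\frac{s(1-x_i)}{s-x_i}\in(0,1],\qquad x^{(i)}=x+\theta_i\big(e_i-x_T/s\big).$$
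This preserves the sum, raises coordinate $i$ to $1$, and multiplies the other coordinates in $T$ by a number in $[0,1)$.

Draw $i\in T$ with probability $\pi_i$ proportional to $x_i/\theta_i$, so that $\mathbb Ex^{(i)}=x$. In expectation, the first term of $\Phi$ is unchanged, and the second grows by $\sum_i\pi_i\theta_i^2\|z_i-\bar z\|^2$. The third term at $x^{(i)}$ is at most
$$\sum_{j\in T}x_j^{(i)}\|z_j-\bar z\|^2-\|z_i-\bar z\|^2,$$
so in expectation it falls by at least $\sum_i\pi_i\|z_i-\bar z\|^2$. Hence some $i$ has $\Phi(x^{(i)})\le\Phi(x)$, and we find it by enumeration. ∎

*Proof of Theorem 5.1.* Let $0<\lambda\le\lambda_p$, and let $(x,X)$ be feasible for (2). Define $U$ by $U_i=X_i/x_i$, with $U_i=0$ if $x_i=0$. Apply Lemma A.1 with
$$z_i=M^{1/2}U_i,\qquad c_i=\lambda\|U_i\|^2-2\langle B,U_i\rangle .$$
Only the inner products $\langle U_i,MU_j\rangle$ are needed to run it. The left-hand side of the lemma is $-q(U_S)$. Since $\|z_i\|^2=(1-\lambda)\|U_i\|^2$, the right-hand side is $-h(x,X)$. Thus $F(S)\ge h(x,X)$.

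Let $Z$ be the least-squares weights of an optimal set $O$ of size $k$. Then $\langle B,Z\rangle=\|Z\|_C^2=\mathrm{OPT}$ and $\|Z\|^2\le\mathrm{OPT}/\lambda$. Therefore
$$h(\mathbf 1_O,\lambda Z)=2\lambda\,\mathrm{OPT}-\lambda^2\big(\mathrm{OPT}+(1-\lambda)\|Z\|^2\big)\ge\lambda\,\mathrm{OPT}.$$

Finally, (2) is a second-order cone program. Every point with $h\ge0$ has $\|X\|\le2\|B\|$. Taking $x_i=1$ and $X=B_i/2$ for the best unit $i$ shows that $\max h\ge\|B\|^2/(2p)$. So the ellipsoid method solves (2) to relative accuracy $\epsilon/2$ in polynomial time. We use any $\lambda\in[(1-\epsilon/2)\lambda_p,\lambda_p]$. ∎

### A.4 Layerwise error: proof of Proposition 7.1

Let $S$ be a uniformly random set of size $k$, and put $c=(p-1)\omega/(p-k+(k-1)\omega)$. Then $\mathbb E\langle Y,AW_S\rangle=\frac kp\|Y\|^2$ and
$$\mathbb E\|AW_S\|^2=\frac kp\Big(\frac{p-k}{p-1}\sum_i\|AW_i\|^2+\frac{k-1}{p-1}\|Y\|^2\Big)=\frac k{pc}\|Y\|^2 .$$
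Hence $\mathbb E\|Y-cAW_S\|^2=(1-ck/p)\|Y\|^2$. This error is a quadratic polynomial in $\mathbf 1_S$, so the method of conditional expectations finds a set that does at least as well.

For equality, take $W=\mathbf 1$ and unit columns with $C_{ij}=-(1-\lambda)/(p-1)$ for $i\ne j$. Then $\lambda_p=\omega=\lambda$, $B=\lambda\mathbf 1$ and $\|Y\|^2=\lambda p$. Every set of size $k$ has
$$F(S)=\frac{\lambda^2k}{1-(k-1)(1-\lambda)/(p-1)}=\frac{ck}p\|Y\|^2 .\qquad∎$$

## B Lower bounds

### B.1 NP-hardness: proof of Theorem 6.1

A Label Cover instance consists of a biregular bipartite multigraph, an alphabet $\mathcal L$, and a map $\pi_{e,v}:\mathcal L\to\mathcal L$ for each edge $e$ and each endpoint $v$. Labels $a_u,a_v$ *satisfy* $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$. For every $\delta>0$, there is a constant alphabet size for which it is NP-hard to distinguish the following two cases (Arora et al., 1998; Raz, 1998; Feige, 1998).

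- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a $\delta$ fraction of the edges.

We may assume that all vertices have the same degree $D$. To achieve this, copy each vertex as many times as there are vertices on the other side, and repeat each edge between all copies of its endpoints. Choosing a random copy of each vertex shows that the value does not increase. Let $k$ be the resulting number of vertices.

*Construction.* Fix a small rational $\eta\in(0,1-\lambda)$. Choose constants $T$ and $\delta$ with $2/T+T^2\delta\le\eta^3$. Create a neuron $(v,a)$ for each vertex $v$ and label $a$. For a weight vector $w$, let $w_v=(w_{v,a})_a$ and $s_v=\sum_aw_{v,a}$. Let $\pi w_v$ be the vector whose entry $c$ is $\sum_{a:\pi(a)=c}w_{v,a}$. Choose $A$ so that
$$\|Aw\|^2=\lambda\|w\|^2+\eta\sum_vs_v^2+\frac{1-\lambda-\eta}D\sum_{e=uv}\|\pi_{e,u}w_u-\pi_{e,v}w_v\|^2 .\tag{6}$$
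A square with coefficient $r/r'$ is realized by $rr'$ identical rows scaled by $1/r'$. So $A$ can be taken rational and of polynomial size. Its columns have unit norm, and $C\succeq\lambda I$. Set $W=C^{-1}\mathbf 1$. Then $B=\mathbf 1$ and $q(w)=2\sum_vs_v-\|Aw\|^2$.

*Yes case.* A satisfying labeling gives a set $O$ of size $k$ with $\|A\mathbf 1_O\|^2=(\lambda+\eta)k$. Optimizing over multiples of $\mathbf 1_O$ gives $\mathrm{OPT}\ge k/(\lambda+\eta)$.

*No case.* Let $|S|\le k$, and let $t_v$ be the number of labels of $v$ in $S$. Call an edge *matched* if some pair of labels in $S$ satisfies it. At most $k/T$ vertices have $t_v>T$, and they touch at most a $2/T$ fraction of the edges. Choosing a random label from $S$ at each vertex satisfies any other matched edge with probability at least $1/T^2$. So the fraction of matched edges is at most $2/T+T^2\delta\le\eta^3$.

Let $\beta_v$ be the fraction of matched edges at $v$. By regularity and Markov's inequality, at most $\eta^2k$ vertices have $\beta_v>\eta$.

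Now let $w$ be supported on $S$. Both $w_v$ and $\pi_{e,v}w_v$ have sum $s_v$ and at most $t_v$ nonzero entries. For $t_v\ge1$, their squared norms are therefore at least $s_v^2/t_v$. On an unmatched edge, the two projected vectors have disjoint supports. Dropping the matched edges from (6) gives $\|Aw\|^2\ge\sum_{v:t_v\ge1}\kappa_vs_v^2$, where
$$\kappa_v=\eta+\frac{\lambda+(1-\lambda-\eta)(1-\beta_v)}{t_v}\ge\max\Big\{\eta,\frac{1-\beta_v}{t_v}\Big\}.$$
Since $2s-\kappa s^2\le1/\kappa$ and $\sum_vt_v\le k$,
$$F(S)\le\sum_{v:t_v\ge1}\frac1{\kappa_v}\le\frac k{1-\eta}+\eta k .$$
For small enough $\eta$, this is less than $(\lambda+\epsilon)k/(\lambda+\eta)$. An algorithm with ratio $\lambda+\epsilon$ would thus distinguish the two cases. ∎

### B.2 Optimality of $R$: proof of Theorem 6.2

Choose $\lambda'\in(\lambda,1)$ with $R(\lambda')<R(\lambda)+\epsilon$. Let $\tau$ correspond to $\lambda'$ as in (1), and put
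$$\xi=1-\lambda'=\frac{(1-\tau)^2}{1+\tau^2},\qquad\alpha=\frac{\tau(1-\tau)}{1+\tau^2},\qquad\theta=\xi(1+\tau)\in(0,1).$$
Since $1+\alpha=(1+\tau)/(1+\tau^2)$ and $\xi+\alpha=(1-\tau)/(1+\tau^2)$, we have
$$\frac\alpha{\xi+\alpha}=\tau,\qquad\frac{1+\alpha-\theta}{1+\alpha}=1-(1-\tau)^2=R(\lambda').\tag{7}$$

*Construction.* Take samples as in Assumption NS with this $\theta$. Let $\Sigma$ be their covariance and $\hat\Sigma$ their empirical second-moment matrix. Stack the samples scaled by $n^{-1/2}$, the row $\sqrt{\alpha/k}\,\mathbf 1^\top$, and the matrix $k^{-1/2}I$. This gives raw activations with Gram matrix
$$\Gamma=\hat\Sigma+\frac\alpha k\mathbf 1\mathbf 1^\top+\frac1kI .$$
Set $W=\Gamma^{-1}\mathbf 1$, so that $F(S)=\max_{z=z_S}(2\,\mathbf 1^\top z-z^\top\Gamma z)$.

The singular values of an $n\times2k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt{2k}+r)$, except with probability $2e^{-r^2/2}$ (Davidson and Szarek, 2001). Take $r=\sqrt{6k\log p}=o(\sqrt n)$ and a union bound over the at most $p^{2k}$ supports. Since $\Sigma\preceq I$, with probability $1-o(1)$ we have, uniformly over $2k$-sparse $z$,
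$$z^\top\Gamma z=z^\top\Sigma z+\frac\alpha k(\mathbf 1^\top z)^2\pm o(1)\|z\|^2 .\tag{8}$$
Rounding the activations to polynomially many bits affects only the $o(1)$ term. We assume (8) from now on.

*Null case.* A $k$-sparse $z$ has $\|z\|^2\ge(\mathbf 1^\top z)^2/k$. Thus $z^\top\Gamma z\ge(1+\alpha-o(1))(\mathbf 1^\top z)^2/k$, which gives
$$\mathrm{OPT}\le(1+o(1))\frac k{1+\alpha}.$$

*Planted case.* Optimizing over multiples of $\mathbf 1_O$ and using (7) gives
$$\mathrm{OPT}\ge\frac k{1+\alpha-\theta+o(1)}=\frac{1-o(1)}{R(\lambda')}\cdot\frac k{1+\alpha}.$$

It remains to check that $\lambda_{2k}\ge\lambda$ in this case. Let $z$ be $2k$-sparse, with $\beta k$ nonzero entries in $O$. Put $x=\mathbf 1_O^\top z/\sqrt k$ and $y=\mathbf 1_{V\setminus O}^\top z/\sqrt k$. We claim that
$$\xi\|z\|^2+\alpha(x+y)^2\ge\theta x^2 .\tag{9}$$
This is clear if $\beta=0$. Otherwise, Cauchy–Schwarz gives $\|z\|^2\ge x^2/\beta+y^2/(2-\beta)$. Minimizing over $y$ bounds the left-hand side of (9) below by
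$$\xi x^2\Big(\frac1\beta+\frac\alpha{\xi+(2-\beta)\alpha}\Big).$$
The bracket has derivative $-\beta^{-2}+\alpha^2/(\xi+(2-\beta)\alpha)^2<0$ on $(0,1]$. At $\beta=1$ it equals $1+\tau$, by (7). This proves (9).

By (8) and (9), $z^\top\Gamma z\ge(\lambda'-o(1))\|z\|^2$. By (8), the diagonal entries of $\Gamma$ are $1+o(1)$. After normalization, we therefore have $\lambda_{2k}\ge\lambda'-o(1)\ge\lambda$ for large $k$.

*The test.* Suppose an algorithm with ratio $R(\lambda)+\epsilon$ exists. Run it $k$ times, with its polynomial time limit, and keep the best feasible output. In the planted case, with probability $1-o(1)$, the value obtained is at least
$$(1-o(1))\,\frac{R(\lambda)+\epsilon}{R(\lambda')}\cdot\frac k{1+\alpha}.$$
This exceeds the null bound by a constant factor. Thresholding the value contradicts Assumption NS. ∎

### B.3 Low-degree evidence for Assumption NS

Bandeira et al. (2020) compute the squared norm of the degree-$2J$ projection of the likelihood ratio in the spiked Wishart model. It is the expectation of the degree-$J$ Taylor polynomial of $(1-x)^{-n/2}$ at $x=\theta^2\langle u,u'\rangle^2$, where $u,u'$ are independent spikes.

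Here $\langle u,u'\rangle=|O\cap O'|/k$. The $j$-th factorial moment of $|O\cap O'|$ is at most $(k^2/p)^j\le1$, so $\mathbb E|O\cap O'|^{2j}\le(2j)^{2j}$. For $J=o(\sqrt k)$, the squared norm is thus at most
$$1+\sum_{j=1}^J\frac{n^j}{j!}\Big(\frac{2j}k\Big)^{2j}\le1+\sum_{j=1}^J\Big(\frac{4enJ}{k^2}\Big)^j=1+o(1).$$
Polynomials of degree $o(\sqrt k)$ therefore do not separate the two distributions. This supports Assumption NS but does not prove it.
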